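# On the number of slices for sliced average variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a data-driven choice of the number of slices for sliced average variance estimation (SAVE) and prove that it is rate optimal. The response is continuous with an arbitrary distribution. The standardized predictor has fixed dimension and twelve moments. Its first two inverse moments have unknown smoothness $s\in(0,1]$, in a weighted $L^2$ sense on the quantile scale. For $s>1/4$, the selected debiased estimator is root $n$ consistent and asymptotically normal, with a linearization remainder of order $(\sqrt{\log\log n}/n)^{4s/(4s+1)}$. No estimator improves this order uniformly over an interval of values of $s$. For $s<1/4$, the minimax rate for the SAVE matrix is $(n\log n)^{-2s}$. The same rule attains it by extrapolating to more slices than observations. We also obtain tuning rules for existing estimators and, for $s\ge1/4$ and 24 moments, a rank estimator that detects eigenvalues at the optimal adaptive scale.

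*AMS subject classification:* 62G05; 62G20; 62H12

*Keywords:* Adaptive estimation; Asymptotic normality; Dimension reduction; Minimax rate; Sliced average variance estimation; Slicing estimation

## 1. Introduction

A regression of a response $Y$ on a $p$-dimensional predictor is much easier to study when a few linear combinations of the predictor carry all the information about $Y$. Let $Z$ be the standardized predictor. The central dimension reduction (CDR) space $S_{Y|Z}$ is the smallest subspace whose orthogonal projection $P$ satisfies $Y\perp\!\!\!\perp Z\mid PZ$. Sliced inverse regression (SIR) [14] approaches this space through $E(Z|Y)$. SAVE [3] uses the matrix

$$\Lambda=E\{I_p-\operatorname{Cov}(Z|Y)\}^2, \tag{1.1}$$

whose range lies in $S_{Y|Z}$ under the linearity and constant variance conditions. Both methods are usually computed by sorting the responses and cutting the sample into $H$ slices of $c$ points.

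SIR is root $n$ consistent even with $c=2$ [10,23]. SAVE is more delicate. Li and Zhu [15] showed that its slicing estimator has a bias of order $1/c$. They corrected this bias and obtained asymptotic normality for a range of $c$ that depends on unknown regularity exponents. Zhu and Zhu [21] proved asymptotic normality of an undersmoothed kernel estimator. They assumed eight moments, at least two derivatives, a response density bounded away from zero and a deterministic bandwidth. They also recorded the data-driven choice of the number of slices as an open problem. Cumulative slicing [22], fusing [4] and U-statistics with a fixed kernel [5] avoid the choice by estimating a different matrix.

Three questions arise. How many slices should be used? Can the data find this number? Could another smoother, such as a kernel, do better?

Many choices give the same normal limit, so that limit does not answer these questions. We therefore measure the distance from an estimator to

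$$\Theta_n=\Lambda+\frac1n\sum_{i=1}^n\Psi(z_i,y_i), \tag{1.2}$$

where $\Psi$ is the influence function found in [21]. When root $n$ estimation is possible, this distance is the part of the error that tuning controls. Otherwise it has the order of the whole error. For smoothness $s$, as defined in Section A.1, our answers are as follows.

| Smoothness | Order of the best $H$ | Optimal rate, $s$ known | Rate of our rule, $s$ unknown |
|---|---|---|---|
| $1/4\le s\le1$ | $n^{2/(4s+1)}$ | $n^{-4s/(4s+1)}$ | $(\sqrt{\log\log n}/n)^{4s/(4s+1)}$ |
| $0<s<1/4$ | $n\log n$ | $(n\log n)^{-2s}$ | $(n\log n)^{-2s}$ |

The iterated logarithm cannot be removed uniformly over any interval of $s$ in the first row. The second row calls for fewer than one observation per slice, and we construct an estimator that gives this a meaning. Our estimators use only the ranks of the responses. The lower bounds apply to all estimators, even for normal predictors and a single index.

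The threshold $1/4$ and the exponent $4s/(4s+1)$ are classical for quadratic functionals [1] and for regression functionals with a sufficiently regular design density [17]. Adaptation costs a logarithm under squared error loss [7,16] and an iterated logarithm in testing [19]. For the related problem of a constant error variance, see [6,18]. Here the design is the law of $Y$, which is unrestricted, and the rate in the second row appears to be new. The gain from $n$ to $n\log n$ is known for discrete distributions, and we adapt the Chebyshev and moment matching arguments of Wu and Yang [20]. Our selection rule is of the type introduced in [8,13].

Section 2 constructs the estimators. Section 3 gives the selection rule and the lower bounds. Section 4 treats the dimension of the CDR space. Assumptions and proofs are in the appendix. The results are asymptotic, with conservative constants, and we make no claim about performance in small samples.

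## 2. Asymptotic behavior of the slicing estimators

As in [21], we work with the standardized predictor; see Remark A.2. We write $|\cdot|$ for the largest absolute entry of a matrix and $\|\cdot\|$ for the Euclidean norm. Let $F$ be the distribution function of $Y$, so that $U=F(Y)$ is uniform. Put

$$r(u)=E(Z|U=u),\qquad R(u)=E(ZZ^T|U=u),\qquad \mu=(r,R),$$

and define $\tau\ge1$ by $\tau(u)^{12}=E\{(1+\|Z\|)^{12}|U=u\}$. The roughness of $\mu$ is measured by

$$d(u,v)=\|\mu(u)-\mu(v)\|^2\{\tau(u)+\tau(v)\}^8,\qquad \Delta(h)=\int_0^{1-h}d(u,u+h)\,du,$$

$$\omega(t)=\sup_{0<h<1}\Delta(h)\min(1,t^2/h^2). \tag{2.1}$$

The weight allows $\mu$ to be unbounded. Smoothness $s$ gives $\omega(t)=O(t^{2s})$. The influence function in (1.2), which is (2.6) of [21] in matrix form, is

$$\Psi=A^2+A\Gamma+\Gamma A-\Lambda, \tag{2.2}$$

where $A=\operatorname{Cov}(Z|Y)-I_p$ and $\Gamma=\{Z-r(U)\}\{Z-r(U)\}^T-\operatorname{Cov}(Z|Y)$.

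Let $D_{ij}=(z_i-z_j)(z_i-z_j)^T/2$. Let $\varphi(z_1,\dots,z_4)$ be the average of $(I_p-D_{12})(I_p-D_{34})$ over all permutations of the four arguments. Denote by $z_{(1)},\dots,z_{(n)}$ the predictors sorted by their responses. For a set $I$ of four ranks, $\varphi_I$ is the value of $\varphi$ at the corresponding predictors.

*Slices with at least four points.* For an integer $4\le c\le n$, cut the ranks into consecutive slices of size $c$, and let the last slice absorb the remainder. If slice $h$ has $n_h$ points, set

$$\Lambda_{n,c}=\sum_h\frac{n_h}{n}\binom{n_h}{4}^{-1}\sum_{I\subset\text{slice }h}\varphi_I. \tag{2.3}$$

This carries the bias correction of [15] to all orders in $1/c$.

*Slices with fewer than one point.* For an integer $1\le L\le\log n$, with $n\ge12L+8$, define

$$Q_L(x)=\prod_{j=1}^{L-1}\Big(1-\frac{x}{36L\sin^2(j\pi/L)}\Big),\qquad \kappa_L(h)=\gamma(1-h)^{n-4-6L}Q_L(nh)^6 .$$

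Here $\gamma$ is chosen so that $12\int_0^1h^2\kappa_L(h)\,dh=1$. Define $a_0,\dots,a_{6L}$ by the polynomial identity

$$\binom n4\sum_{k=0}^{6L}a_k\binom{n-4}{k}h^k(1-h)^{n-4-k}=\kappa_L(h), \tag{2.4}$$

and let $a_k=0$ for $k>6L$. The extrapolated estimator is

$$\Lambda_n^{(L)}=\sum_Ia_{\max I-\min I-3}\,\varphi_I. \tag{2.5}$$

To see the idea, suppose that four observations span an unobserved length $h$ on the quantile scale. The number of other observations between them is binomial. By (2.4), their expected weight is proportional to $\kappa_L(h)$, which is concentrated on $h$ of order $1/(nL)$. Thus (2.5) behaves in expectation like an estimator with $nL$ slices.

**Theorem 1.** *Under conditions (1) and (2) of Section A.1, there is a constant $C=C(p,M)$ such that*

$$E|\Lambda_{n,c}-\Theta_n|\le C\,\omega(c/n)+\frac{C}{\sqrt{nc}},\qquad E|\Lambda_n^{(L)}-\Theta_n|\le C\,\omega\Big(\frac1{nL}\Big)+\frac{C^L}{\sqrt n}.$$

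Write $\ell_n=\log\log n$ and define

$$\rho_n(s)=\rho_n^*(s)=(n\log n)^{-2s}\qquad(0<s<1/4),$$

$$\rho_n(s)=n^{-4s/(4s+1)},\qquad \rho_n^*(s)=(\sqrt{\ell_n}/n)^{4s/(4s+1)}\qquad(1/4\le s\le1).$$

If condition (3) holds with a known $s$, Theorem 1 gives the rate $\rho_n(s)$. For $s\ge1/4$, take $c\asymp n^{(4s-1)/(4s+1)}$. For $s<1/4$, take $L\asymp\log n$ with $C^L\le n^{1/4-s}$.

## 3. Determination of the number of slices

### 3.1. The selection rule

Let $\mathcal C$ be the set of powers of two in $[4,n^{2/3}]$. The candidates are $H=n/c$ for $c\in\mathcal C$, and $H=nL$ for $1\le L\le\log n$. Denote the corresponding estimator (2.3) or (2.5) by $\Lambda_n(H)$. Put

$$w_n^2=\frac{\ell_n}{n}\sum_{i=1}^n(1+2\|z_i\|^2)^4,\qquad \alpha_L=n\max_k|a_k|,$$

$$t(n/c)=\frac{8w_n}{\sqrt{nc}},\qquad t(nL)=\frac{w_nL^5(1+\alpha_L)}{\sqrt n}.$$

Let $\hat H$ minimize $G(H)+t(H)$ over the candidates, where

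$$G(H)=\max_{H'\ge H}\big\{|\Lambda_n(H)-\Lambda_n(H')|-t(H')\big\}_+ , \tag{3.1}$$

and set $\hat\Lambda_n=\Lambda_n(\hat H)$. The rule involves no unknown constant.

**Theorem 2.** *Uniformly over the laws satisfying conditions (1) and (2), $|\hat\Lambda_n-\Theta_n|=O_p(e_n)$, where $e_n$ is the smaller of*

$$\min_{c\in\mathcal C}\Big\{\sum_{c'\in\mathcal C,\,c'\le c}\omega(c'/n)+\sqrt{\frac{\ell_n}{nc}}\Big\}\quad\text{and}\quad\min_{L\le\log n}\Big\{\omega\Big(\frac1{nL}\Big)+C^L\sqrt{\frac{\ell_n}n}\Big\}.$$

*In particular, $\hat\Lambda_n$ is consistent at each such law. If condition (3) also holds, then*

$$|\hat\Lambda_n-\Theta_n|=O_p(\rho_n^*(s)), \tag{3.2}$$

*uniformly over $\mathcal P_s$, and also uniformly in $s\in[1/4,1]$. If $s>1/4$, then $\sqrt n(\hat\Lambda_n-\Lambda)$ converges in distribution to a centered normal matrix with the covariance of $\Psi$.*

This is the limit obtained for the kernel estimator in [21]. Asymptotic normality of simple nonzero eigenvalues and their eigenvectors follows by the delta method.

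The rule also tunes existing estimators. Let $S_h$ be the sample covariance matrix of slice $h$, with divisor $n_h-1$. Let $V_h$ be the slice average of $\{(z_i-\bar z_h)(z_i-\bar z_h)^T\}^2$. The ordinary slicing estimator averages $(I_p-S_h)^2$ with weights $n_h/n$. The estimator of Li and Zhu [15] averages

$$I_p-2S_h+\frac{(n_h-1)(n_hS_h^2-V_h)}{(n_h-1)^2+1}.$$

**Corollary 1.** *From any finite family of estimators $\tilde\Lambda_{n,k}$, select the member $\hat k$ closest to $\hat\Lambda_n$. Under conditions (1)–(3),*

$$|\tilde\Lambda_{n,\hat k}-\Theta_n|\le\min_k|\tilde\Lambda_{n,k}-\Theta_n|+O_p(\rho_n^*(s)).$$

*With $c\in\{4,\dots,n\}$ selected in this way, the estimator of Li and Zhu has the normal limit of Theorem 2 if $s>1/3$. The ordinary slicing estimator has this limit if $s>1/2$.*

The first assertion also applies to the kernel estimator over a grid of bandwidths. The last shows that, for $s>1/2$, ordinary slicing is root $n$ consistent for a continuous response without any correction.

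### 3.2. Optimality

In the next theorem the infima are over all estimators. These may use the values of the responses as well as their ranks.

**Theorem 3.** *Let $M$ be large enough for the standard normal law to satisfy condition (2).*

(a) *For each $s\in(0,1]$ there is $\varepsilon>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Lambda}\ \sup_{P\in\mathcal P_s}P\{|\tilde\Lambda-\Theta_n|\ge\varepsilon\rho_n(s)\}\ge1/3.$$

(b) *For $1/4\le s_1<s_2\le1$ there is $\varepsilon>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\tilde\Lambda}\ \sup_{s_1\le s\le s_2}\ \sup_{P\in\mathcal P_s}P\{|\tilde\Lambda-\Theta_n|\ge\varepsilon\rho^*_n(s)\}\ge1/3.$$

*Both bounds remain true with $\Lambda$ in place of $\Theta_n$, and with the suprema restricted to laws for which $Z$ is normal and $\dim S_{Y|Z}\le1$.*

Since $\Theta_n-\Lambda=O_p(n^{-1/2})$, the minimax rate for $\Lambda$ is exactly $(n\log n)^{-2s}$ when $s<1/4$. This lower bound uses the freedom in the law of $Y$. We do not claim it for a known or smooth response density.

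## 4. Determination of the dimension of $S_{Y|Z}$

Let $K$ be the rank of $\Lambda$, which equals $\dim S_{Y|Z}$ whenever SAVE recovers the CDR space. Write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The criterion of [21] essentially counts the estimated eigenvalues above $2\sqrt{\log n/n}$. Comparing different numbers of slices allows much smaller eigenvalues to be found. Define

$$\hat K=\max_{c\in\mathcal C}\#\{j:\lambda_j(\Lambda_{n,c})>p\,t(n/c)\}.$$

**Theorem 4.**

(a) *Uniformly under conditions (1) and (2), $P(\hat K>K)\to0$.*

(b) *Let $b_n\to\infty$. Then $P(\hat K=K)\to1$ uniformly over $s\in[1/4,1]$ and over the laws in $\mathcal P_s$ that satisfy $E(1+\|Z\|)^{24}\le M$ and either $K=0$ or $\lambda_K(\Lambda)\ge b_n\rho_n^*(s)$.*

(c) *Suppose that the standard normal law satisfies the moment bound in (b). If $b_n$ is replaced by a sufficiently small positive constant, no estimator of $K$ has property (b).*

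**Remark 4.1.** Our lower bounds concern the matrix and its rank. They do not concern estimation of its range when $K$ is known and $\lambda_K(\Lambda)$ is fixed. That problem is less sensitive to tuning, because the smoothing bias of (2.3) vanishes on the null space of $\Lambda$.

## A. Appendix

### A.1. Assumptions

The dimension $p$ and the constant $M$ are fixed.

(1) The pairs $(z_i,y_i)$ are independent copies of $(Z,Y)$. The distribution function of $Y$ is continuous, $EZ=0$ and $\operatorname{Cov}(Z)=I_p$.

(2) $E(1+\|Z\|)^{12}\le M$.

(3) $\Delta(h)\le Mh^{2s}$ for $0<h<1$, where $0<s\le1$.

We denote by $\mathcal P_s$ the class of laws satisfying (1)–(3). Constants $C$ may change from line to line. In the upper bounds they depend only on $p$ and $M$, and on $s$ when $s<1/4$.

**Remark A.1.** The conditions are invariant under strictly increasing transformations of $Y$. For bounded $\tau$, condition (3) is the usual $L^2$ smoothness condition, and every $\mu$ of bounded variation satisfies it with $s=1/2$ and some $M$.

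Unbounded inverse moments are also covered. Suppose that $Z$ has all moments and that each coordinate of $\mu$ has finitely many monotone pieces. Truncating these coordinates at $\pm B^2$ gives $\Delta(h)=O\big(B^{12}h+E\tau^{12}1\{\tau>B\}\big)$. Taking $B$ to be a small power of $1/h$ shows that (3) holds for every $s<1/2$, with a suitable $M$.

### A.2. Lemmas

We argue entry by entry. Each entry of $\varphi$ is a symmetric polynomial of total degree at most four, and of degree at most two in each argument. Call such a polynomial *admissible*. With $W(z)=(z,zz^T)$, it can be written as $\Phi(W(z_1),\dots,W(z_4))$, where $\Phi$ is symmetric and affine in each argument. Put $\psi(x)=\Phi(x,x,x,x)$.

Let $u_1<\dots<u_n$ be the ordered values of $F(y_i)$. Write $\mu_i=\mu(u_i)$, $\tau_i=\tau(u_i)$ and $\eta_i=W(z_{(i)})-\mu_i$. Given the responses, the $\eta_i$ are independent and centered, with second moments at most $C\tau_i^4$. Since $\psi(\mu)=(I_p-R+rr^T)^2$, differentiation and (2.2) give

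$$\Lambda=E\psi(\mu(U)),\qquad \Theta_n=\frac1n\sum_i\{\psi(\mu_i)+\nabla\psi(\mu_i)\cdot\eta_i\}. \tag{A.1}$$

**Lemma A.1.** *Let $v_1,\dots,v_4\in(0,1)$ and $x_j=\mu(v_j)$. Both*

$$\Big|\Phi(x_1,\dots,x_4)-\tfrac14\sum_j\psi(x_j)\Big|\quad\text{and}\quad\tau(v_1)^4\big\|\nabla_1\Phi(x_1,\dots,x_4)-\tfrac14\nabla\psi(x_1)\big\|^2$$

*are at most $C\sum_{j=2}^4d(v_1,v_j)$.*

**Lemma A.2.** *Assume (1) and (2). Let $N_c$ be the sum of the terms of order at least two in the Hoeffding decomposition [9] of $\Lambda_{n,c}$ given the responses. Put $B_c=\Lambda_{n,c}-\Theta_n-N_c$. Then*

$$E|B_c|\le C\{\omega(c/n)+1/n\},\qquad E|N_c|\le C(nc)^{-1/2}.$$

*Moreover, with probability tending uniformly to one, $|N_c|\le\frac78t(n/c)$ for all $c\in\mathcal C$.*

**Lemma A.3.** *Assume (1) and (2). Then $\alpha_L\le C^L$, each entry of $\Lambda_n^{(L)}$ has variance at most $CL^8\alpha_L^2/n$, and*

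$$|E\Lambda_n^{(L)}-\Lambda|\le C\{\omega(1/(nL))+n^{-1/2}\}.$$

**Lemma A.4.** *For each integer $L\ge2$ there is a signed measure $\nu$ on $[1/(15L),L/15]$, with total mass one and total variation $\|\nu\|\le9$, such that*

$$\sum_{k\ge2}\frac1{k!}\Big|\int e^{-x}x^{k-1}\,\nu(dx)\Big|\le9e^{-L}.$$

These lemmas are proved in Section A.4.

### A.3. Proofs of the theorems

**Proof of Theorem 1.** Combine Lemmas A.2 and A.3 with the bound $E|\Theta_n-\Lambda|^2\le C/n$, which follows from (2.2) and condition (2). □

**Proof of Theorem 2.**

*Step 1: a simultaneous bound.* Put $B(n/c)=|B_c|$ and $B(nL)=C\omega(1/(nL))$. We claim that, with probability tending uniformly to one,

$$|\Lambda_n(H)-\Theta_n|\le B(H)+\tfrac78t(H)\quad\text{for every candidate }H. \tag{A.2}$$

For $H=n/c$ this is Lemma A.2. For $H=nL$, use $w_n^2\ge\ell_n$, Lemma A.3 and Chebyshev's inequality to obtain

$$\sum_LP\{|\Lambda_n^{(L)}-E\Lambda_n^{(L)}|>t(nL)/2\}\le\frac C{\ell_n}\sum_LL^{-2}\to0.$$

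The remaining terms $Cn^{-1/2}+|\Theta_n-\Lambda|$ are $o_p(\min_Lt(nL))$. This proves (A.2).

*Step 2: the oracle bound.* Fix a candidate $H$ and let $B^*=\max_{H'\ge H}B(H')$. On the event (A.2), $G(H)\le2B^*+t(H)$. If $\hat H\ge H$, then (3.1) and the definition of $\hat H$ give

$$|\hat\Lambda_n-\Lambda_n(H)|\le G(H)+t(\hat H)\le2G(H)+t(H).$$

If $\hat H<H$, the same distance is at most $G(\hat H)+t(H)\le G(H)+2t(H)$. In either case,

$$|\hat\Lambda_n-\Theta_n|\le5B^*+4t(H).$$

The function $\omega$ is nondecreasing. Hence $B^*\le C\omega(1/(nL))$ if $H=nL$. If $H=n/c$, Lemma A.2 gives

$$EB^*\le C\sum_{c'\in\mathcal C,\,c'\le c}\omega(c'/n)+C\frac{\log n}n .$$

The last term is $O((nc)^{-1/2})$ because $c\le n^{2/3}$. Also $w_n=O_p(\sqrt{\ell_n})$ and $\alpha_L\le C^L$. Choosing the deterministic $H$ that attains $e_n$ proves the first assertion.

*Step 3: consequences.* Hölder's inequality bounds $\Delta(h)$ by $C$ times the squared $L^6$ norm of $\mu(\cdot+h)-\mu$. Since $\mu\in L^6$, the function $\Delta$ is bounded and tends to zero at zero. Thus $\omega(t)\to0$ as $t\to0$, and the choice $c=4$ shows that $e_n\to0$.

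Under (3), $\omega(t)\le Mt^{2s}$, so the sum over $c'$ is bounded by a geometric series. For $s\ge1/4$, take $c\in\mathcal C$ with

$$c\asymp n(\sqrt{\ell_n}/n)^{2/(4s+1)}. \tag{A.3}$$

For $s<1/4$, take $L\asymp\log n$ with $C^L\le n^{1/4-s}$. This gives (3.2). If $s>1/4$, then $\rho_n^*(s)=o(n^{-1/2})$, and the central limit theorem applies to $\Theta_n$. □

**Remark A.2.** For a fixed law, (3.2) remains valid with empirical standardization, after the usual change in the influence function. The kernel $\varphi$ is translation invariant, so standardization replaces $z_i$ by $T_nz_i$. Here $T_n=I_p+O_p(n^{-1/2})$ is a smooth function of the sample covariance matrix. Each entry of $\varphi$ gains a finite sum $\sum_mq_m(T_n)\varphi_m$, where the $\varphi_m$ are admissible and the $q_m$ are polynomials vanishing at $I_p$.

The lemmas apply to each $\varphi_m$, with thresholds multiplied by a constant, and $w_n$ changes by a factor $1+o_p(1)$. The additional noise is absorbed by the unused $t(H)/8$ in (A.2). Step 2 therefore holds with $\Theta_n$ replaced by

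$$\Theta_n+\sum_mq_m(T_n)E\psi_m(\mu(U))+O_p(1/n).$$

By Taylor expansion, this is $\Lambda$ plus a centered i.i.d. average plus $O_p(1/n)$.

**Proof of Corollary 1.** The first assertion follows from (3.2) and the triangle inequality.

Consider a slice of $m$ points, centered at its mean, with matrices $S$ and $V$. Then $\sum_jD_{ij}=\{mz_iz_i^T+(m-1)S\}/2$. By inclusion and exclusion, the sum of $D_{ij}D_{kl}$ over distinct indices is

$$\Big(\sum_{i,j}D_{ij}\Big)^2-4\sum_i\Big(\sum_jD_{ij}\Big)^2+2\sum_{i,j}D_{ij}^2=m(m-3)(m-1)^2S^2-m^3V+2\sum_{i,j}D_{ij}^2 .$$

Divide by $m(m-1)(m-2)(m-3)$. The slice average of $\varphi_I$ is then

$$I_p-2S+(1+m^{-1})S^2-m^{-1}V+O\Big(m^{-3}\sum_i\|z_i\|^4\Big).$$

Thus the expected distance from $\Lambda_{n,c}$ is $O(c^{-2})$ for the estimator of Li and Zhu, and $O(c^{-1})$ for the ordinary estimator. Take $c\asymp n^{s/(s+1)}$ in the first case and $c\asymp n^{2s/(2s+1)}$ in the second. By Theorem 1, the distance to $\Theta_n$ is $o_p(n^{-1/2})$ when $s>1/3$ and $s>1/2$, respectively. □

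**Proof of Theorem 3.**

*Step 1: a family of single-index models.* Let $g(z)=1$ if the absolute value of the first coordinate of $z$ exceeds the median of $|N(0,1)|$, and $g(z)=-1$ otherwise. Under the standard normal law, $Eg=0$ and $\beta=E\{g(Z)Z_1^2\}>0$.

Take any continuous law for $Y$ and any function $\theta$ with $|\theta|\le a\le1$ and $E\theta(Y)=0$. Given $Y$, let $Z$ have density $1+\theta(Y)g(z)$ relative to $N(0,I_p)$. Then $Z$ is standard normal, $Y$ depends on $Z$ only through $Z_1$, and $\tau$ is bounded. Moreover $r=0$, and the only nonzero entry of $R-I_p$ is $\beta\theta$, in position $(1,1)$. By (2.2),

$$\Lambda_{11}=\beta^2E\theta(Y)^2,\qquad(\Theta_n-\Lambda)_{11}=O_p(a/\sqrt n). \tag{A.4}$$

Suppose that $\theta$, as a function of $u$, has Lipschitz constant at most $CaH$. Then $\Delta(h)\le Ca^2\min(1,Hh)^2$. So (3) holds when $a=a_*H^{-s}$, for a small fixed $a_*\le1$.

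In all the nonzero constructions below, $na^2\to\infty$, so the last term of (A.4) is $o_p(a^2)$. It therefore suffices to find two mixtures of sample laws whose values of $\Lambda_{11}$ are separated by order $a^2$, and whose total variation distance is at most $1/4$. Indeed, every test between them has an error probability of at least $3/8$ under one of the two, while an accurate estimator yields a test by thresholding its $(1,1)$ entry.

*Step 2: part (a) for $s\ge1/4$.* We use random signs as in [11]. Let $Y$ be uniform on $(0,1)$ and $H=\lceil n^{2/(4s+1)}\rceil$. On the $j$th interval of length $1/H$, put $\theta(y)=a\epsilon_j\sin(2\pi Hy)$, with independent fair signs $\epsilon_j$. Then $\Lambda_{11}=\beta^2a^2/2$.

Compare this mixture with the law $P_0$ given by $\theta=0$, under which $\Theta_n=\Lambda=0$. Let $\theta'$ be an independent copy of $\theta$. Since $g^2=1$, the likelihood ratio $\mathcal L$ satisfies

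$$E_0\mathcal L^2=E\Big(1+\int\theta\theta'\Big)^n\le\cosh^H\Big(\frac{na^2}{2H}\Big)\le\exp\Big(\frac{n^2a^4}{8H}\Big). \tag{A.5}$$

This is at most $e^{1/8}$, so the total variation distance is less than $1/4$.

*Step 3: part (b).* We mix over resolutions, as in [19]. Let $H_1<\dots<H_J$ be the powers of $\lceil\log n\rceil$ that have the form $(n/\sqrt{\ell_n})^{2/(4s+1)}$ for some $s\in[s_1,s_2]$. Then $J\asymp\log n/\ell_n$. For each $H_j$, use the prior of Step 2 with the corresponding $s$. Its amplitude $a_{(j)}$ satisfies $a_{(j)}^2=a_*^2\rho_n^*(s)$ and $na_{(j)}^2=a_*^2\sqrt{\ell_nH_j}$. By (A.5), $E_0\mathcal L_j^2\le(\log n)^{1/8}$.

For $j<k$, each sine wave at resolution $H_k$ has integral zero. Its inner product with $\theta_j$, including its amplitude, is therefore at most $2\pi a_{(j)}a_{(k)}H_j/H_k^2$ in absolute value. Averaging over its sign gives

$$E_0\mathcal L_j\mathcal L_k\le\exp\{2\pi^2\ell_n(H_j/H_k)^{5/2}\}=1+o(1).$$

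Hence $E_0(J^{-1}\sum_j\mathcal L_j)^2\to1$, and the distance between the combined mixture and $P_0$ tends to zero. Thresholding at $\beta^2\min_ja_{(j)}^2/4$ proves (b).

*Step 4: part (a) for $s<1/4$.* Take $L=\lceil2\log n\rceil$ and the measure $\nu=\nu^+-\nu^-$ of Lemma A.4. Let $E_+,E_-$ be its Hahn decomposition. Put $\zeta=\int x^{-1}|\nu|(dx)$. Draw $x_1,\dots,x_J$ independently from $|\nu|(dx)/(\zeta x)$, where $J=\lceil3n\zeta/\|\nu\|\rceil$. Their sum $T$ has mean $3n+O(L)$ and variance $O(nL)$, so $T/n\to3$ in probability.

Let $Y$ fall in the cell $[j-1,j)$ with probability $x_j/T$, and be uniform within that cell. Under the prior $\pm$, call cell $j$ active if $x_j\in E_\pm$. Put $\theta(y)=a\epsilon_j\sin(2\pi y)$ on active cells and $\theta=0$ elsewhere, with $a=a_*(nL)^{-s}$.

When $T\le4n$, every cell has probability at least $1/(60nL)$. By Step 1 with $H=nL$, the law then belongs to $\mathcal P_s$. Chebyshev's inequality for the total active mass gives

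$$\Lambda_{11}=\frac{\beta^2a^2}2\Big\{\frac{\|\nu^\pm\|}{\|\nu\|}+o_p(1)\Big\}.$$

Since $\|\nu^+\|-\|\nu^-\|=1$, the two leading terms differ by at least $\beta^2a^2/18$.

To compare the mixtures, first take a sample whose size is Poisson with mean $T$. Cell $j$ then receives a Poisson$(x_j)$ number of points, and the cells are independent under either prior. Given $k$ points in a cell, let $\Pi_k$ be their law when the cell is active, averaged over the sign. Let $\Pi_k^0$ be their law when it is inactive. Neither law depends on $x_j$, and $\Pi_k=\Pi_k^0$ for $k\le1$. The two laws of a cell thus differ by

$$\frac1\zeta\sum_{k\ge2}\frac1{k!}\int e^{-x}x^{k-1}\nu(dx)\,(\Pi_k-\Pi_k^0).$$

By Lemma A.4, the total variation distance for all cells together is at most $9Je^{-L}/\zeta\le36ne^{-L}\to0$.

With probability tending to one, the Poisson sample has at least $n$ points. Choosing $n$ of them at random gives an i.i.d. sample from the underlying law. Hence the distance between the mixtures of samples of size $n$ also tends to zero. □

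**Proof of Theorem 4.** (a) If $\Lambda v=0$, then $\operatorname{Cov}(Z|Y)v=v$ almost surely. As $EZZ^T=I_p$, this forces $v^Tr=0$. Consequently, for distinct observations, $(I_p-D_{ij})v$ has mean zero given the responses.

For $v,v'\in\ker\Lambda$, the variable $v^T(I_p-D_{12})(I_p-D_{34})v'$ is therefore the inner product of two conditionally independent centered vectors. Its Hoeffding terms of orders zero and one vanish. So $v^T\Lambda_{n,c}v'=v^TN_cv'$. The Courant–Fischer formula gives $\lambda_{K+1}(\Lambda_{n,c})\le p|N_c|$ when $K<p$. Now apply Lemma A.2.

(b) By (a), we may assume $K\ge1$. Let $v_1,\dots,v_K$ be orthonormal eigenvectors of $\Lambda$, with eigenvalues $\lambda_k=E\|Av_k\|^2>0$. Since $\|Av_k\|\le C\tau^2$ and $E\tau^{24}\le M$, Hölder's inequality gives

$$E\|Av_k\|^2\tau^4\le\lambda_k^{4/5}\big(E\|Av_k\|^2\tau^{20}\big)^{1/5}\le C\lambda_k^{4/5}.$$

By (2.2), the variance of $v_k^T(\Theta_n-\Lambda)v_l/\sqrt{\lambda_k\lambda_l}$ is at most $C\lambda_K^{-6/5}/n$. This tends to zero because $\lambda_K\ge n^{-4/5}$ for large $n$. Thus, with probability tending to one, $v^T\Theta_nv\ge\lambda_K/2$ for all unit vectors $v$ in the range of $\Lambda$.

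For $c$ as in (A.3), both $|\Lambda_{n,c}-\Theta_n|$ and $t(n/c)$ are $O_p(\rho_n^*(s))=o_p(\lambda_K)$. Hence $P(\hat K\ge K)\to1$.

(c) In Step 3 of the preceding proof, $K=0$ under $P_0$. Each alternative has $K=1$ and $\lambda_1(\Lambda)=\beta^2a_*^2\rho_n^*(s)/2$. The two mixtures are asymptotically indistinguishable. □

### A.4. Proofs of the lemmas

**Proof of Lemma A.1.** Choose $j$ to maximize $\delta=\|x_j-x_1\|$, and put $B=\tau(v_1)+\tau(v_j)$. All four $x_k$ have norm at most $CB^2$. Since $\|r\|^2\le\operatorname{tr}R$, they lie in a convex set of the form $\{\|r\|\le CB,\ |R|\le CB^2\}$.

Give weight one to the coordinates of $r$ and weight two to those of $R$. Every monomial of $\Phi$ has weight at most four. Its second derivatives are therefore $O(B^2)$ on this set.

By symmetry, $\Phi-\frac14\sum_k\psi(x_k)$ vanishes together with its gradient at $(x_1,x_1,x_1,x_1)$. Taylor's formula bounds the two quantities in the lemma by $CB^2\delta^2$ and $CB^4(B^2\delta)^2$. Both are at most $Cd(v_1,v_j)$. □

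**Proof of Lemma A.2.** Let $\pi_I$ be the weight of $\varphi_I$ in (2.3). For $i\ne j$ in slice $h$,

$$\sum_{I\ni i}\pi_I=\frac4n,\qquad\sum_{I\ni i,j}\pi_I=\frac{12}{n(n_h-1)}\le\frac{16}{nc}. \tag{A.6}$$

*Step L1: terms of orders zero and one.* Write $\mu_I=(\mu_i)_{i\in I}$. By (A.1) and (A.6), $B_c=B'+B''$, where

$$B'=\sum_I\pi_I\Big\{\Phi(\mu_I)-\tfrac14\sum_{i\in I}\psi(\mu_i)\Big\},\qquad B''=\sum_i\eta_i\cdot\sum_{I\ni i}\pi_I\big\{\nabla_i\Phi(\mu_I)-\tfrac14\nabla\psi(\mu_i)\big\}.$$

Let $\Omega=(nc)^{-1}\sum_{0<j-i<2c}d(u_i,u_j)$. Lemma A.1, (A.6) and the Cauchy–Schwarz inequality give $|B'|\le C\Omega$ and $E(B'')^2\le CE\Omega/n$.

For $1\le k<n$, condition on a pair of observations and count the points between them. This gives

$$\frac1n\sum_iEd(u_i,u_{i+k})=\int_0^1\Delta(h)(n-1)\binom{n-2}{k-1}h^{k-1}(1-h)^{n-k-1}dh.$$

The weight in this integral is the Beta$(k,n-k)$ density, whose second moment is at most $2k^2/n^2$. By (2.1),

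$$\Delta(h)\le\omega(t)(1+h^2/t^2). \tag{A.7}$$

Taking $t=c/n$ yields $E\Omega\le C\omega(c/n)$. The bound on $B_c$ follows because $\sqrt{\omega/n}\le\omega+1/n$.

*Step L2: moments of the remaining terms.* In this step all moments are conditional on the responses. Let $\varphi_{I,S}$ be the Hoeffding component of $\varphi_I$ indexed by $S\subset I$, and put $f_S=\sum_{I\supset S}\pi_I\varphi_{I,S}$. Then $N_c$ is the sum of the $f_S$ over sets $S$ with at least two elements. For these sets, (A.6) gives

$$\|f_S\|_q^2\le\frac{16}{nc}\sum_{I\supset S}\pi_I\|\varphi_{I,S}\|_q^2,\qquad q=2,3. \tag{A.8}$$

The operator norm of $I_p-D_{ij}$ is at most $1+\|z_i\|^2+\|z_j\|^2$. So the square of each entry of $\varphi_I$ is at most $\frac14\sum_{i\in I}(1+2\|z_{(i)}\|^2)^4$. By orthogonality, each entry of $N_c$ has variance at most $16\bar m/(nc)$, where

$$\bar m=\frac1n\sum_iE\{(1+2\|z_i\|^2)^4\mid y_i\}.$$

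This proves the bound on $E|N_c|$.

Write $N_c=\sum_h\xi_h$ as a sum of conditionally independent slice contributions. For martingale differences, the inequalities of Burkholder and Minkowski give $\|\sum_j\delta_j\|_3^2\le C\sum_j\|\delta_j\|_3^2$. For each size of $S$, apply this successively to its largest index, its second largest index, and so on. Together with (A.8), this yields

$$\|\xi_h\|_3^2\le C\sum_{S\subset\text{slice }h,\ \#S\ge2}\|f_S\|_3^2\le\frac C{n^2c}\sum_{i\in\text{slice }h}\tau_i^8.$$

Jensen's inequality then gives $\sum_hE|\xi_h|^3\le Cn^{-3}c^{-1}\sum_i\tau_i^{12}$.

*Step L3: the simultaneous bound.* The event $n^{-1}\sum_i\tau_i^{12}\le\log n$ has probability tending uniformly to one. On this event, truncate each $\xi_h$ at $(nc)^{-1/2}/\log n$. The conditional probability that any term changes is at most $C(c/n)^{1/2}\log^4n$, whose sum over $\mathcal C$ tends to zero. Truncation changes the mean by at most $C\log^3n/n=o((nc)^{-1/2})$.

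By Bernstein's inequality, the centered truncated sum exceeds $6\sqrt{\bar m\ell_n/(nc)}$ in absolute value with probability at most $2(\log n)^{-9/8+o(1)}$. A union bound applies, since there are $O(\log n)$ values of $c$.

Finally, $\bar m$ and $w_n^2/\ell_n$ are i.i.d. averages with a common mean of at least one, and their summands have bounded moments of order $3/2$. Their ratio therefore tends to one in probability, uniformly. Hence $|N_c|\le7w_n/\sqrt{nc}$ for all $c\in\mathcal C$, with probability tending uniformly to one. □

**Proof of Lemma A.3.**

*Step L1: concentration of the kernel.* The factorization of the Chebyshev polynomial of the second kind gives

$$Q_L(36L\sin^2\vartheta)=\frac{\sin^2L\vartheta}{L^2\sin^2\vartheta},\qquad\prod_{j=1}^{L-1}\sin^2(j\pi/L)=\frac{L^2}{4^{L-1}}.$$

By the first identity, $0\le Q_L(x)\le\min\{1,36/(Lx)\}$ on $[0,36L]$, and $Q_L\ge4/\pi^2$ on $[0,1/L]$. By the second, $|Q_L(x)|\le8^L$ for complex $|x|\le36L$, and

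$$Q_L(x)^6\le\{x/(9L)\}^{6L}\le e^{x/4}\qquad(x\ge36L).$$

The factor $(1-x/n)^{n-4-6L}$ is at most $e^{-x/2}$ on $[0,n]$ and at least $1/4$ on $[0,1]$. Substituting $x=nh$ and integrating these bounds gives

$$\gamma\le C(nL)^3,\qquad\int_0^1h^4\kappa_L(h)\,dh\le C\gamma(nL)^{-5}\le C(nL)^{-2}. \tag{A.9}$$

*Step L2: the weights.* Put $q=6L$ and write $Q_L^6=\sum_{j\le q}p_jx^j$. Cauchy's estimate on $|x|=q$ gives $|p_j|\le8^qq^{-j}$. Expanding $h^j\{h+(1-h)\}^{q-j}$ shows that (2.4) holds with

$$\binom n4\binom{n-4}ka_k=\gamma\sum_{j\le k}p_jn^j\binom{q-j}{k-j}.$$

The right side is at most $\gamma(q+1)16^q(n/q)^k$ in absolute value, while $\binom{n-4}k\ge\{n/(2q)\}^k$. With (A.9), this proves $\alpha_L\le C^L$.

*Step L3: the bias.* Let $\operatorname{ran}$ denote the maximum minus the minimum, and set $\kappa_L(h)=0$ for $h>1$. Conditioning on four observations and using (2.4), we obtain

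$$E\Lambda_n^{(L)}=\int_{(0,1)^4}\kappa_L(\operatorname{ran}v)\,\Phi(\mu(v_1),\dots,\mu(v_4))\,dv.$$

The function $\kappa_L(\operatorname{ran}(0,\delta_2,\delta_3,\delta_4))$ is a probability density on $\mathbb R^3$, under which the range has density $12h^2\kappa_L(h)$. The integral above is thus an expectation with $v_1$ uniform and $v_j=v_1+\delta_j$, restricted to the event $\mathcal E$ that all four points lie in $(0,1)$.

Replace $\Phi$ by $\frac14\sum_j\psi(\mu(v_j))$. By Lemma A.1, (A.7) and (A.9), the error is at most $CE\Delta(|\delta_2|)\le C\omega(1/(nL))$. By symmetry, the new integral equals $E\{\psi(\mu(v_1))1_{\mathcal E}\}$. The probability of $\mathcal E^c$ is the expected range, which is at most $C/n$. By the Cauchy–Schwarz inequality, this integral differs from $\Lambda$ by at most $Cn^{-1/2}$.

*Step L4: the variance.* We use the Efron–Stein inequality [2, Theorem 3.1] in the following form. For a function $S$ of independent observations, $\operatorname{Var}S\le\sum_iE(S-S_i)^2$ whenever $S_i$ does not involve observation $i$.

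Take $S_i$ to be (2.5) computed without observation $i$, with the same $a_k$. Only quadruples lying within $6L+4$ ranks of the deleted point are affected. Therefore

$$|S-S_i|\le CL^3\frac{\alpha_L}n\sum_j(1+\|z_{(j)}\|)^4,$$

where $j$ runs over that window. Each window has $O(L)$ points, and each point lies in $O(L)$ windows. Squaring and summing gives $\operatorname{Var}S\le CL^8\alpha_L^2/n$. □

**Proof of Lemma A.4.** The endpoints of the interval have ratio $L^{-2}$. By the extremal property of the Chebyshev polynomial $T_L$ [12], every real polynomial $f$ of degree at most $L$ satisfies

$$|f(0)|\le T_L\Big(\frac{1+L^{-2}}{1-L^{-2}}\Big)\sup|f|\le\Big(\frac{L+1}{L-1}\Big)^L\sup|f|\le9\sup|f|,$$

where the supremum is over the interval. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ with $\|\nu\|\le9$ and $\int f\,d\nu=f(0)$ for all such $f$. Its mass is one and its moments of orders $1,\dots,L$ vanish.

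Expand $e^{-x}$ and collect the terms of degree $m$. The sum in the lemma is at most

$$9\sum_{m>L}\frac{(2L/15)^m}{m!}\le9\sum_{m>L}(2e/15)^m\le9e^{-L}.\qquad\square$$

## References

[1] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[2] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[3] R.D. Cook, S. Weisberg, Discussion of "Sliced inverse regression for dimension reduction", J. Amer. Statist. Assoc. 86 (1991) 328–332.

[4] R.D. Cook, X. Zhang, Fused estimators of the central subspace in sufficient dimension reduction, J. Amer. Statist. Assoc. 109 (2014) 815–827.

[5] A. Damian, J.D. Lee, J. Bruna, The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models, arXiv:2506.05500, 2025.

[6] E. Dobriban, R. Mukherjee, J.M. Robins, Z. Wang, Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783, 2026.

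[7] S. Efromovich, M. Low, On optimal adaptive estimation of a quadratic functional, Ann. Statist. 24 (1996) 1106–1125.

[8] A. Goldenshluger, O. Lepski, Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, Ann. Statist. 39 (2011) 1608–1632.

[9] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[10] T. Hsing, R.J. Carroll, An asymptotic theory for sliced inverse regression, Ann. Statist. 20 (1992) 1040–1061.

[11] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York, 2003.

[12] T.J. Rivlin, Chebyshev Polynomials, second ed., Wiley, New York, 1990.

[13] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[14] K.C. Li, Sliced inverse regression for dimension reduction (with discussion), J. Amer. Statist. Assoc. 86 (1991) 316–342.

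[15] Y. Li, L.X. Zhu, Asymptotics for sliced average variance estimation, Ann. Statist. 35 (2007) 41–69.

[16] L. Liu, R. Mukherjee, J.M. Robins, E. Tchetgen Tchetgen, Adaptive estimation of nonparametric functionals, J. Mach. Learn. Res. 22 (2021).

[17] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Statist. 3 (2009) 1305–1321.

[18] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589–3618.

[19] V.G. Spokoiny, Adaptive hypothesis testing using wavelets, Ann. Statist. 24 (1996) 2477–2498.

[20] Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, Ann. Statist. 47 (2019) 857–883.

[21] L.P. Zhu, L.X. Zhu, On kernel method for sliced average variance estimation, J. Multivariate Anal. 98 (2007) 970–991.

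[22] L.P. Zhu, L.X. Zhu, Z.H. Feng, Dimension reduction in regressions through cumulative slicing estimation, J. Amer. Statist. Assoc. 105 (2010) 1455–1466.

[23] L.X. Zhu, K.W. Ng, Asymptotics of sliced inverse regression, Statist. Sinica 5 (1995) 727–736.
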